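# The Largest Number of Isolated Minimizers of an LiGME Regularizer for Discrete-Valued Signal Estimation

Claude

*Autonomous unpublished manuscript*

**Summary.** The Generalized Moreau Enhancement (GME) of the sum-of-absolute-values (SOAV) regularizer is meant to turn the vectors over an $L$-point alphabet into isolated local minimizers while keeping the regularized least squares cost convex. We determine how many such minimizers are possible. For every observation matrix $A$, the maximum is $\sum_I(L-1)^{|I|}$, where $I$ runs over the linearly independent sets of columns of $A$. It is attained by an explicit GME matrix that couples the terms of the SOAV regularizer (for $L=2$, one term is first split in two). For $M\times N$ matrices in general position, the attainable fraction of alphabet vectors therefore jumps from $0$ to $1$ at the overload $1-M/N=1/L$. For Gaussian matrices, we also show that the usual GME matrices, which are proportional to $A$, isolate an exponentially small fraction. For symmetric alphabets, other uncoupled matrices isolate almost every vector up to an overload of the optimal order $1/L$.

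**Key words:** LiGME regularizer, isolated local minimizer, overall convexity, hyperplane arrangement, overloaded MIMO detection

## 1. Introduction

This paper concerns the following inverse problem, which includes multiple-input multiple-output (MIMO) detection of PAM and QAM signals.

**Problem 1** (Estimation over a finite alphabet). Let $\mathfrak A\subset\mathbb R$ consist of $L\ge2$ symbols. Given $A\in\mathbb R^{M\times N}$ and $y=Ax^\star+\varepsilon$, where $\varepsilon$ is noise, estimate $x^\star\in\mathfrak A^N$.

A tractable approach is to minimize
$$J_\Theta(x):=\tfrac12\|y-Ax\|^2+\mu\Theta(x)\qquad(\mu>0)$$
and round the result. The SOAV regularizer [2], [3] makes $J_\Theta$ convex, but as a convex function it has at most one isolated local minimizer. Nikolova [4] used a nonconvex regularizer that keeps the cost convex, for binary signals and $A$ of full column rank.

Shoji, Yata, Kume and Yamada [1] applied the linearly involved GME (LiGME) construction [5], [6] to the SOAV regularizer. They proved that $\mathfrak A^N$ is the set of isolated local minimizers when the GME matrices are large multiples of the identity [1, Thm. 1]. Such matrices satisfy the overall convexity condition only if $A$ has full column rank. For $M<N$ they use multiples of $A$, and their evidence for isolation is a plot in one complex coordinate. This leaves the following question.

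**Problem 2** (Number of designated minimizers). Given $A$ and $\mu$, how many isolated local minimizers can a GME of the SOAV regularizer have if $J_\Theta$ is to be convex?

The number has a direct meaning for Problem 1. If $A$ has no zero column, the isolated local minimizers are precisely the signals that the model returns exactly, without rounding, under all sufficiently small noise (Lemma 1).

We show in Theorem 1 that the answer is
$$\mathcal N_L(A):=\sum_{I:\ (A_n)_{n\in I}\text{ linearly independent}}(L-1)^{|I|},\tag{1}$$
where $A_n$ is the $n$th column of $A$ and $I=\emptyset$ is included. The optimal design is an LiGME regularizer with the SOAV seed, so the algorithm of [1] applies to it. Unlike the GME matrix in [1], its GME matrix is not block diagonal. Section 4 treats block-diagonal matrices on Gaussian channels. The choice made in [1] fails for almost every signal (Theorem 2), but another choice tolerates an overload within a constant factor of the optimum (Theorem 3).

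The number (1) is familiar in combinatorics. It counts the regions of a generic arrangement of hyperplanes [12], and for $L=2$ it is the maximal size of a separated collection in the sense of Galashin and Postnikov [13, Thm. 2.7]. The ratio $M/N=1-1/L$ is known as the threshold of the box relaxation [9]–[11]. Our upper bound is a short reduction to this classical count. The main contribution is that a GME attains it.

The obstacle is that a GME subtracts an envelope of the seed function itself. The slopes of the two functions then tend to cancel exactly, which destroys isolation. Earlier designs of GME matrices [5]–[7] secure convexity and do not address this cancellation. The framework of Zhang and Yamada [8] allows the envelope of a second function to be subtracted. We show that a GME matrix alone can produce a suitable second function.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-one vector, and $e_n$ is the $n$th unit vector. We write $\|u\|_{\omega;1}:=\sum_n\omega_n|u_n|$. The symbol $\partial f$ denotes a subdifferential, $\partial_nf$ a partial derivative, and $f'(a\pm)$ the one-sided derivatives. We put $\mathcal C:=\operatorname{conv}(\mathfrak A^N)$, and $P_{\mathcal C}$ is the projection onto this box.

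## 2. Preliminary

### 2.1 Enhancements of the SOAV regularizer

**Definition 1** (Enhanced SOAV regularizer). Let $a_1\le\dots\le a_K$ be a list of symbols that contains each element of $\mathfrak A$ at least once. The list with $K=L$ is called *standard*. Let $\omega^l_n>0$ satisfy $\sum_{l=1}^K\omega^l_n=1$ for each $n$. Put
$$\Psi(u^1,\dots,u^K):=\sum_{l=1}^K\|u^l-a_l\mathbf 1\|_{\omega^l;1},\qquad \mathfrak Lx:=(x,\dots,x).$$
The SOAV regularizer is $\Psi(\mathfrak Lx)=\sum_n\psi_n(x_n)$, where $\psi_n(w):=\sum_l\omega^l_n|w-a_l|$. Its enhancement by a matrix $B$ with $KN$ columns is
$$\Theta(x):=\Psi(\mathfrak Lx)-h(x),\qquad h(x):=\min_{v\in\mathbb R^{KN}}\Big[\Psi(v)+\tfrac12\|B(\mathfrak Lx-v)\|^2\Big].\tag{2}$$

The regularizer of [1] is the case of the standard list with $B=\operatorname{diag}(B^1,\dots,B^L)$ [1, Lemma 3]. Repeating a symbol in the list only splits one term of the SOAV regularizer into two.

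The function $h$ is convex and continuously differentiable (Fact 1 in Appendix A). By [6, Prop. 1], $J_\Theta$ is convex under the *overall convexity condition*
$$A^\top A-\mu\,\mathfrak L^\top B^\top B\,\mathfrak L\succeq O.\tag{3}$$

### 2.2 Characterization of isolated local minimizers

A local minimizer is *isolated* if some neighborhood of it contains no other local minimizer. For $a\in\mathfrak A$, put
$$\Lambda_n(a):=\big(\psi_n'(a-),\,\psi_n'(a+)\big).$$
These $L$ open intervals are what remains of $(-1,1)$ after $L-1$ points are removed. We call those points the *thresholds* of coordinate $n$.

**Lemma 1** (Isolation and exact recovery). *For $\Theta$ in (2), the following hold.*

(a) *A point $d\in\mathbb R^N$ is an isolated local minimizer of $\Theta$ if and only if $d\in\mathfrak A^N$ and $\partial_nh(d)\in\Lambda_n(d_n)$ for every $n$.*

(b) *If $J_\Theta$ is convex, then $\nabla h(x)-\nabla h(0)\in\operatorname{ran}A^\top$ for every $x$.*

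(c) *Suppose that $J_\Theta$ is convex and $A$ has no zero column. Then $d\in\mathfrak A^N$ is an isolated local minimizer of $\Theta$ if and only if, for all sufficiently small $\varepsilon$, it is the unique global minimizer of $J_\Theta$ with $y=Ad+\varepsilon$.*

*Proof.* See Appendix B. ∎

## 3. An LiGME regularizer with the largest number of isolated local minimizers

### 3.1 The exact count

**Theorem 1** (Answer to Problem 2). *Let $\mathfrak A$, $A$ and $\mu>0$ be arbitrary.*

(a) *Every regularizer (2) for which $J_\Theta$ is convex has at most $\mathcal N_L(A)$ isolated local minimizers.*

(b) *Take the standard list if $L\ge3$, and list the smaller symbol twice if $L=2$. Then there are weights and a matrix $B$ satisfying (3) for which $\Theta$ has exactly $\mathcal N_L(A)$ isolated local minimizers.*

*Proof.* See Appendix E, which uses the design in Section 3.2. ∎

The maximum does not depend on $\mu$ or on the positions of the symbols. It equals $L^N$ exactly when $A$ has full column rank.

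**Corollary 1** (Sharp threshold). *Suppose that $M\le N$ and that every $M$ columns of $A$ are linearly independent. Then the largest fraction of $\mathfrak A^N$ that can be isolated with $J_\Theta$ convex is*
$$\mathbb P\big[\operatorname{Binomial}(N,1-1/L)\le M\big].$$
*As $N\to\infty$, this tends to $1$ if $\liminf M/N>1-1/L$, and to $0$ if $\limsup M/N<1-1/L$.*

*Proof.* Here $\mathcal N_L(A)=\sum_{k\le M}\binom Nk(L-1)^k$. Divide by $L^N$ and apply the law of large numbers. ∎

For example, $L=2$, $M=70$ and $N=100$ are the real dimensions of the 4-QAM experiment in [1]. For a matrix of this size in general position, the fraction exceeds $1-2\cdot10^{-5}$.

### 3.2 Proposed weights and GME matrix

Use the list in Theorem 1(b), so that $K\ge3$ and $a_1\le a_2<\dots<a_K$. Let $4\delta$ be the least distance between distinct symbols. Put
$$\Delta:=a_K-a_1,\quad m_k:=\tfrac12(a_k+a_{k+1}),\quad m:=m_{K-1},\quad s_-:=m-a_1,\quad s_+:=a_K-m.$$

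The design has two parameters, a vector $c\in(-1,1)^N$ and a small number $\tau>0$. The weights are
$$\omega^l_n:=\tfrac12(\theta^l_n-\theta^{l-1}_n),\qquad \theta^0_n:=-1,\quad\theta^K_n:=1,\tag{4}$$
where
$$\theta^k_n:=c_n+\tau\,\frac{m_k-m}{s_-^2}\qquad(1\le k<K).\tag{5}$$
They are positive for small $\tau$ and sum to one. If $a_k<a_{k+1}$, the slope of $\psi_n$ between these symbols is $\theta^k_n$. The inner terms $1<l<K$ have total weight $\omega^\circ:=\tau(m-m_1)/(2s_-^2)$.

Next, put
$$\beta_n:=\frac{\omega^1_ns_-+\omega^K_ns_+-\tau}{\omega^\circ},\qquad(\sigma^1_n,\dots,\sigma^K_n):=(s_-,-\beta_n,\dots,-\beta_n,-s_+),\qquad\eta:=\frac{\tau\delta^2}{2\Delta^2}.$$
Choose $B$ such that
$$\|Bu\|^2=\min_{z,t\in\mathbb R^N}\Big[\frac1\mu\|Az\|^2+\tau\|t\|^2+\frac1\eta\sum_{l,n}\big(u^l_n-z_n-\sigma^l_nt_n\big)^2\Big].\tag{6}$$
The right side is a positive semidefinite quadratic form in $u$, so $B$ can be taken as the square root of a Schur complement. Setting $z=x$ and $t=0$ gives $\mu\|B\mathfrak Lx\|^2\le\|Ax\|^2$, which is (3).

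The variable $t_n$ slides the two outer kinks of $\psi_n$ toward each other, which lowers the outer terms. The inner terms have small weights but move quickly, and they cancel all of this gain except $\tau t_n$. The next lemma shows that the remainder is enough to keep the slopes away from the thresholds.

**Lemma 2** (The function inside the envelope). *Fix $c$. For all sufficiently small $\tau$, there are coercive convex functions $\varphi_n:\mathbb R\to\mathbb R$ such that*
$$h(x)=\min_{w\in\mathbb R^N}\Big[\sum_n\varphi_n(w_n)+\frac1{2\mu}\|A(x-w)\|^2\Big]\tag{7}$$
*and the following hold for $w\in\mathbb R$.*

(a) *$|\varphi_n(w)-\chi_n(w)|\le C\tau(1+|w|)$, where $C$ does not depend on $\tau$ or $w$, and*
$$\chi_n(w):=\tfrac{1+c_n}2|w-a_1|+\tfrac{1-c_n}2|w-a_K|.$$

(b) *If $a\in\mathfrak A$ and $|w-a|\le\delta$, then $\partial\varphi_n(w)\cap(-1,1)\subset\Lambda_n(a)$.*

*Proof.* See Appendix C. ∎

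**Proposition 1** (Designated minimizers). *For $\bar c\in\mathbb R^N$, let $\mathcal D(\bar c)$ be the set of all $d\in\mathfrak A^N$ such that $d$ is the unique solution of*
$$\text{minimize }\langle\bar c,x\rangle\quad\text{subject to }Ax=Ad,\ x\in\mathcal C.\tag{8}$$
*Choose $\kappa>0$ sufficiently small, and then $\tau$ sufficiently small. For the design (4)–(6) with $c=\kappa\bar c$, every point of $\mathcal D(\bar c)$ is an isolated local minimizer of $\Theta$.*

*Proof.* See Appendix D. ∎

With $\bar c=0$, the design isolates every signal that the box relaxation identifies from noiseless data. With generic $\bar c$, it attains (1).

**Remark 1** (Computation). The matrix $B$ has size $KN\times KN$, and $\Psi$ is a shifted weighted $\ell_1$ norm. Since (3) holds and $\mathcal C$ is compact, the iteration of [1, Prop. 1] converges to a global minimizer of $J_\Theta$ over $\mathcal C$.

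## 4. An application to Gaussian MIMO channels

This section concerns the regularizer of [1] itself, with the standard list and $B=\operatorname{diag}(B^1,\dots,B^L)$. The alphabet is fixed, and $A$ has independent $\mathcal N(0,1/M)$ entries.

### 4.1 GME matrices proportional to the channel

The basic design in the experiments of [1] has $\omega^l_n=1/L$ and $B^l=\sqrt{0.99/(\mu L)}\,A$. The next theorem covers this choice for every bounded $\mu$. It also covers $M\ge N$, where all of $\mathfrak A^N$ could be isolated.

**Theorem 2** (Failure of the proportional design). *Let $M/N\to\lambda\in(0,\infty)$ and $\omega^l_n=1/L$. Let $B^1=b_NA$, where the numbers $b_N$ are deterministic and $\inf_Nb_N>0$. Then, for any choice of $B^2,\dots,B^L$, the expected fraction of $\mathfrak A^N$ consisting of isolated local minimizers is exponentially small in $N$.*

*Proof.* See Appendix F. ∎

The cause is that the LASSO problem inside the envelope has false positives. The proof adapts the conditioning argument that Wainwright [14] used for support recovery.

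### 4.2 Block-diagonal matrices of optimal order

**Theorem 3** (Linear overload without coupling). *There is an absolute constant $\rho>0$ with the following property. Let $\mathfrak A=-\mathfrak A$ be normalized by $\max\mathfrak A=1$, and let $(1-\rho/L)N\le M\le N$. With probability tending to one as $N\to\infty$, there are weights and, for every sufficiently small $\mu$, a block-diagonal $B$ satisfying (3), such that $\Theta$ has $(1-o(1))L^N$ isolated local minimizers.*

*Proof.* See Appendix G. ∎

By Corollary 1, the statement is false for every $\rho>1$. The largest overload that the regularizer of [1] tolerates is therefore of order $1/L$.

## 5. Conclusion

Under convexity of the cost, an enhanced SOAV regularizer can have $\mathcal N_L(A)$ isolated local minimizers and no more. On Gaussian channels, GME matrices proportional to $A$ isolate almost no signals, while suitable block-diagonal matrices reach the optimal order of overload for symmetric alphabets.

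We have not decided whether (1) is attained with block-diagonal $B$, or for $L=2$ without the repeated symbol. The noise margin of the designs is positive but has not been quantified. PSK alphabets are not covered.

## References

[1] S. Shoji, W. Yata, K. Kume, and I. Yamada, "An LiGME regularizer of designated isolated minimizers – An application to discrete-valued signal estimation," arXiv:2503.10126, 2025.

[2] M. Nagahara, "Discrete signal reconstruction by sum of absolute values," IEEE Signal Process. Lett., vol. 22, 2015.

[3] R. Hayakawa and K. Hayashi, "Convex optimization-based signal detection for massive overloaded MIMO systems," IEEE Trans. Wireless Commun., vol. 16, 2017.

[4] M. Nikolova, "Estimation of binary images by minimizing convex criteria," Proc. IEEE ICIP, 1998.

[5] I. Selesnick, "Sparse regularization via convex analysis," IEEE Trans. Signal Process., vol. 65, 2017.

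[6] J. Abe, M. Yamagishi, and I. Yamada, "Linearly involved generalized Moreau enhanced models and their proximal splitting algorithm under overall convexity condition," Inverse Problems, vol. 36, 2020.

[7] Y. Chen, M. Yamagishi, and I. Yamada, "A unified design of generalized Moreau enhancement matrix for sparsity aware LiGME models," IEICE Trans. Fundamentals, vol. E106-A, 2023.

[8] Y. Zhang and I. Yamada, "A unified framework for solving a general class of nonconvexly regularized convex models," arXiv:2306.14663, 2023.

[9] D. L. Donoho and J. Tanner, "Counting the faces of randomly-projected hypercubes and orthants, with applications," Discrete Comput. Geom., vol. 43, 2010.

[10] O. L. Mangasarian and B. Recht, "Probability of unique integer solution to a system of linear equations," European J. Oper. Res., vol. 214, 2011.

[11] C. Thrampoulidis, W. Xu, and B. Hassibi, "Symbol error rate performance of box-relaxation decoders in massive MIMO," IEEE Trans. Signal Process., vol. 66, 2018.

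[12] T. Zaslavsky, "Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes," Mem. Amer. Math. Soc., no. 154, 1975.

[13] P. Galashin and A. Postnikov, "Purity and separation for oriented matroids," arXiv:1708.01329, 2017.

[14] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," IEEE Trans. Inf. Theory, vol. 55, 2009.

[15] R. P. Stanley, "An introduction to hyperplane arrangements," in Geometric Combinatorics, Amer. Math. Soc., 2007.

[16] M. Ledoux and M. Talagrand, Probability in Banach Spaces, Springer, 1991.

## Appendix A: Known facts

**Fact 1** (Envelopes; see [8, Prop. 1]). Let $f$ be a finite coercive convex function and $B$ a matrix. Then $u\mapsto\min_v[f(v)+\frac12\|B(u-v)\|^2]$ is convex and continuously differentiable. For every minimizer $v$, its gradient at $u$ is $B^\top B(u-v)$, and this vector belongs to $\partial f(v)$.

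**Fact 2** (LASSO duality). In Fact 1, let $f=\|\cdot\|_{\omega;1}$ and $B=S^{-1/2}A$ with $S\succ O$. Then the gradient at $u$ is $A^\top p$, where $p$ is the unique solution of
$$\text{maximize }\langle p,Au\rangle-\tfrac12p^\top Sp\quad\text{subject to }|\langle A_n,p\rangle|\le\omega_n\ \ (1\le n\le N).\tag{A.1}$$
Moreover, $Sp=A(u-v)$ for a vector $v$ supported on the active constraints. Indeed, for $p:=S^{-1}A(u-v)$, the inclusion $A^\top p\in\partial f(v)$ gives the optimality conditions of (A.1).

**Fact 3** (Generic arrangements [12], [15, Thms. 2.4 and 2.5]). Consider finitely many functions $p\mapsto\langle b_i,p\rangle-c_i$ on a Euclidean space. Call $c$ *generic* if no subfamily with linearly dependent $b_i$ has a common zero. This holds for all $c$ outside finitely many proper subspaces.

For generic $c$, the number of attained sign vectors without zero entries equals the number of sets $I$ for which $(b_i)_{i\in I}$ is independent. By restriction to the common zero set of an independent subfamily $Z$, the number of attained sign vectors with zero set exactly $Z$ equals the number of independent sets $I\supset Z$.

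**Fact 4** (A Kashin-type estimate). Let $H$ be a $k\times r$ standard Gaussian matrix with $r\le k/100$. With probability tending to one as $k\to\infty$, we have $\|Hz\|_1\ge k\|z\|/2$ for all $z$. Equivalently, $H^\top[-1,1]^k$ contains the centered ball of radius $k/2$.

This follows from Gaussian concentration, since symmetrization and contraction [16] give $\mathbb E\min_{\|z\|=1}\|Hz\|_1\ge k\sqrt{2/\pi}-2\sqrt{kr}$.

## Appendix B: Proof of Lemma 1

(a) An isolated local minimizer $d$ is strict, because nearby points with the same value would also be local minimizers. For small $t\ge0$, each function $t\mapsto\Theta(d\pm te_n)$ is affine minus convex, and hence concave. Since it has a strict minimum at $0$, its right derivative there is positive. This says that
$$\psi_n'(d_n-)<\partial_nh(d)<\psi_n'(d_n+).$$
In particular $\psi_n$ has a kink at $d_n$, so $d_n\in\mathfrak A$.

Conversely, suppose that these inequalities hold. By continuity, $\partial_nh\in\Lambda_n(d_n)$ throughout a small open cube centered at $d$. For $x\ne d$ in this cube, $t\mapsto\Theta(d+t(x-d))$ has a positive derivative on $(0,1]$. Thus $\Theta(x)>\Theta(d)$, and $x$ is not a local minimizer.

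(b) Let $z\in\ker A$. Then $t\mapsto\Theta(tz)$ is convex. On each of the finitely many intervals where $t\mapsto\Psi(t\mathfrak Lz)$ is affine, $t\mapsto h(tz)$ is therefore both concave and convex. As it is continuously differentiable, it is affine on $\mathbb R$.

For any $x$, we have $h(tz)\ge h(x)+\langle\nabla h(x),tz-x\rangle$ for all $t\in\mathbb R$. The two affine functions of $t$ must have the same slope. Hence $\langle\nabla h(x),z\rangle$ does not depend on $x$.

(c) Put $g:=\nabla h(d)+A^\top\varepsilon/\mu$. The directional derivative of $J_\Theta$ at $d$ along $z$ is
$$\mu\sum_n\big[\psi_n'(d_n;z_n)-g_nz_n\big].$$
If $d$ is isolated and $\varepsilon$ is small, then $g_n\in\Lambda_n(d_n)$ for all $n$. The derivative is then positive for $z\ne0$, and convexity makes $d$ the unique global minimizer.

Conversely, minimality of $d$ forces $g_n$ into the closure of $\Lambda_n(d_n)$. Since $A_n\ne0$, the values of $g_n$ cover a neighborhood of $\partial_nh(d)$ as $\varepsilon$ varies near $0$. Hence $\partial_nh(d)\in\Lambda_n(d_n)$, and (a) applies. ∎

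## Appendix C: Proof of Lemma 2

Insert (6) into (2), and substitute $w=x-z$ and $v^l_n=w_n-\sigma^l_nt_n-\xi^l_n$. This gives (7) with the convex functions
$$\varphi_n(w):=\min_{t\in\mathbb R,\ \xi\in\mathbb R^K}\Big[\sum_l\omega^l_n|w-a_l-\sigma^l_nt-\xi^l|+\frac\tau2t^2+\frac{\|\xi\|^2}{2\eta}\Big].$$
We now omit the index $n$. Define
$$F(w,t):=\sum_l\omega^l|w-a_l-\sigma^lt|+\frac\tau2t^2,\qquad\varphi^0(w):=\min_tF(w,t).$$
Since $-\omega^l|\xi^l|+(\xi^l)^2/(2\eta)\ge-\eta(\omega^l)^2/2$ and $\sum_l(\omega^l)^2\le1$,
$$\varphi^0-\eta/2\le\varphi\le\varphi^0.\tag{C.1}$$
The definition of $\beta$ reads
$$\omega^1s_-+\omega^Ks_+-\beta\omega^\circ=\tau.\tag{C.2}$$
Also $\omega^1=(1+c)/2-\omega^\circ$, $\omega^K=(1-c)/2$, and $\beta\to\infty$ as $\tau\to0$.

(a) Taking $t=0$ gives $\varphi^0\le\psi$. The triangle inequality and (C.2) give
$$F(w,t)\ge\omega^1|w-a_1|+\omega^K|w-a_K|-\sum_{1<l<K}\omega^l|w-a_l|-\tau|t|+\frac\tau2t^2.$$
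The last two terms sum to at least $-\tau/2$. Thus both bounds on $\varphi^0(w)$ differ from $\chi(w)$ by $O(\tau)(1+|w|)$. With (C.1), this proves (a). It also proves coercivity for small $\tau$.

(b) We first compute $\varphi^0$ on $[a_1+\delta,a_K-\delta]$. For $w$ in this interval, put
$$t_*:=\min\Big\{\frac{w-a_1}{s_-},\frac{a_K-w}{s_+}\Big\}\in[\delta/\Delta,\,1].$$
Take $\tau$ so small that $\beta\delta>\Delta^2$ and $\tau<2\min\{\omega^1s_-,\omega^Ks_+\}$. The arguments $w-a_l+\beta t$ of the inner terms are then positive near $t_*$. By (C.2), for $t\le t_*$ close to $t_*$,
$$F(w,t)=\sum_{l<K}\omega^l(w-a_l)+\omega^K(a_K-w)-\tau t+\frac\tau2t^2.$$
The left derivative at $t_*$ is $\tau(t_*-1)\in[-\tau,0]$. At $t_*$ an outer term has a kink, so the derivative jumps by more than $\tau$. Hence $t_*$ minimizes the convex function $F(w,\cdot)$.

The coefficient of $w$ in the last display is $\theta^{K-1}=c$. Therefore, on $[a_1+\delta,a_K-\delta]$,
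$$\varphi^0(w)=\text{const}+cw+\frac\tau2(1-t_*)^2=\text{const}+cw+\frac{\tau(w-m)^2}{2s_\pm^2},$$
with $s_-$ for $w\le m$ and $s_+$ for $w\ge m$. This function is differentiable and $\tau/\Delta^2$-strongly convex.

Let $a_k<a_{k+1}$. The points $m_k$ and $m_k\pm\delta$ lie in the interval, and (5) gives $(\varphi^0)'(m_k)=\theta^k$. By (C.1) and the choice of $\eta$,
$$\varphi(m_k\pm\delta)-\varphi(m_k)\ge\pm\theta^k\delta+\frac{\tau\delta^2}{2\Delta^2}-\frac\eta2>\pm\theta^k\delta.$$
By convexity, all subgradients of $\varphi$ are larger than $\theta^k$ on $[m_k+\delta,\infty)$ and smaller than $\theta^k$ on $(-\infty,m_k-\delta]$. Since $a_k+\delta\le m_k-\delta$ and $m_k+\delta\le a_{k+1}-\delta$, (b) follows. ∎

## Appendix D: Proof of Proposition 1

As $\mathcal D(\bar c)$ is finite, it suffices to treat one $d\in\mathcal D(\bar c)$. Consider the open neighborhood
$$U:=\{w:\ \|w-d\|_\infty<\delta,\ \|A^\top A(d-w)\|_\infty<\mu\}.$$

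Replace $\varphi_n$ by $\chi_n$ in (7), with $x=d$. Up to an additive constant, the objective becomes
$$F_\kappa(w):=\|w-P_{\mathcal C}w\|_1+\frac1{2\mu}\|A(d-w)\|^2+\kappa\langle\bar c,P_{\mathcal C}w-d\rangle.$$
Every minimizer $w$ satisfies $F_\kappa(w)\le F_\kappa(d)=0$. So the first two terms are $O(\kappa)$, and $\langle\bar c,P_{\mathcal C}w-d\rangle\le0$. As $\kappa\to0$, the minimizers stay bounded, and each cluster point solves (8) and hence equals $d$. For small $\kappa$, all minimizers of $F_\kappa$ therefore lie in $U$.

Fix such a $\kappa$, with $\kappa\|\bar c\|_\infty<1$, and let $\tau\to0$. By Lemma 2(a), the objectives in (7) are uniformly coercive and converge locally uniformly to $F_\kappa$ plus a constant. Hence their minimizers $w$ also lie in $U$ for small $\tau$.

Fact 1 gives $\nabla h(d)=A^\top A(d-w)/\mu$ and $\partial_nh(d)\in\partial\varphi_n(w_n)$. Since $w\in U$, Lemma 2(b) yields $\partial_nh(d)\in\Lambda_n(d_n)$. Lemma 1(a) completes the proof. ∎

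## Appendix E: Proof of Theorem 1

(a) For each isolated local minimizer $d$, Lemma 1(b) provides $p_d$ with $\nabla h(d)=\nabla h(0)+A^\top p_d$. Consider the $N(L-1)$ affine functions
$$p\mapsto\langle A_n,p\rangle+\partial_nh(0)-\theta,$$
where $\theta$ runs over the thresholds of coordinate $n$. By Lemma 1(a), none of them vanishes at $p_d$, and their signs at $p_d$ determine $d$.

A small generic perturbation of the constant terms preserves these finitely many signs. By Fact 3, the number of points $d$ is at most the number of subfamilies with independent gradients. Such a subfamily consists of an independent set $I$ of columns and one threshold for each $n\in I$. There are $\mathcal N_L(A)$ of them.

(b) Choose $\bar c$ generic for the functions $r_n(p):=\bar c_n-\langle A_n,p\rangle$. Take any $p$, and let $Z:=\{n:r_n(p)=0\}$. The columns indexed by $Z$ are independent.

Put $d_n:=a_1$ if $r_n(p)>0$ and $d_n:=a_K$ if $r_n(p)<0$. For $n\in Z$, let $d_n$ be any of the $L-2$ other symbols. Every feasible point $x$ of (8) satisfies
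$$\langle\bar c,x-d\rangle=\sum_nr_n(p)(x_n-d_n)\ge0.$$
Equality forces $x_n=d_n$ outside $Z$, and then $x=d$ by independence. Thus $d\in\mathcal D(\bar c)$.

The vector $d$ determines both the signs of $r(p)$ and the choices on $Z$. With the convention $0^0=1$, Fact 3 gives
$$|\mathcal D(\bar c)|\ge\sum_{I\text{ independent}}\ \sum_{Z\subset I}(L-2)^{|Z|}=\mathcal N_L(A).$$
By Proposition 1, the design (4)–(6) isolates all of these points. It satisfies (3), so part (a) shows that the count is exact. ∎

## Appendix F: Proof of Theorem 2

For block-diagonal $B$ we have $h=\sum_lh_l$, where
$$h_l(x):=\min_v\Big[\|v\|_{\omega^l;1}+\tfrac12\|B^l(x-a_l\mathbf 1-v)\|^2\Big],\qquad|\partial_nh_l|\le\omega^l_n.\tag{F.1}$$

Fix $d\in\mathfrak A^N$, and put $u:=d-a_1\mathbf 1$ and $Z:=\{n:u_n=0\}$. After discarding an exponentially small fraction of the vectors $d$, we may assume that $Z$ and its complement each have at least $N/(2L)$ elements.

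Let $p$ solve (A.1) with $S=b_N^{-2}\mathrm{Id}$ and $\omega_n=1/L$, and let $E$ be its set of active constraints. Below, *typically* means outside an event of exponentially small probability, uniformly in $d$. We use the fact that there are at most $e^{o_\alpha(1)N}$ sets of size at most $\alpha N$, where $o_\alpha(1)\to0$ as $\alpha\to0$.

**(Step 1: $\|p\|$ is large.)** Let $\alpha\le\min\{1/(4L),\lambda/4\}$, and fix a set $E_0$ with $|E_0|\le\alpha N$. The squared distance from $Au$ to $\operatorname{span}\{A_n:n\in E_0\}$ has the law of
$$\|u_{E_0^c}\|^2\,\chi^2_{M-|E_0|}/M,\qquad\text{where }\ \|u_{E_0^c}\|^2\ge(a_2-a_1)^2N/(4L).$$
For large $N$, the chi-square variable has at least $M/2$ degrees of freedom. It is below $M/4$ with exponentially small probability, at a rate that does not depend on $\alpha$. Fix $\alpha$ small enough for a union bound over $E_0$. Then all these distances are typically at least a constant multiple of $\sqrt N$.

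If $|E|\le\alpha N$, the same bound follows for $\|p\|=b_N^2\|A(u-v)\|$, because $v$ is supported on $E$ by Fact 2. If $|E|>\alpha N$, then $\|A\|_{\rm op}\|p\|\ge\sqrt{\alpha N}/L$, and $\|A\|_{\rm op}$ is typically bounded. Hence, for a constant $\kappa_0>0$, typically $\|p\|\ge\kappa_0\sqrt M$.

**(Step 2: $E\cap Z$ is large.)** Fix $F\subset Z$. Let $p_F$ solve (A.1) with the constraints indexed by $Z\setminus F$ removed. It is independent of the columns indexed by $Z\setminus F$, and it equals $p$ on the event $E\cap Z=F$. Conditioning on $p_F$ gives
$$\mathbb P\big[E\cap Z=F,\ \|p\|\ge\kappa_0\sqrt M\big]\le q^{|Z|-|F|},\qquad q:=\mathbb P\big[|\mathcal N(0,1)|<1/(L\kappa_0)\big]<1.$$
By a union bound, typically $|E\cap Z|>\alpha'N$ for a sufficiently small constant $\alpha'>0$.

**(Step 3: signs.)** Changing the signs of columns indexed by $Z$ preserves the law of $A$, and it changes neither $p$ nor $E$. Hence, conditionally on $E$, the values $\partial_nh_1(d)=\langle A_n,p\rangle=\pm1/L$ for $n\in E\cap Z$ have independent uniform signs. Typically one of them is positive. For that $n$, (F.1) gives
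$$\partial_nh(d)\ge\frac1L-\frac{L-1}L=\psi_n'(a_1+).$$
By Lemma 1(a), $d$ is then not isolated. Averaging over $d$ proves the theorem. ∎

## Appendix G: Proof of Theorem 3

Put $r:=\lfloor\rho N/L\rfloor$. Since $\ker A$ is uniformly distributed, we may assume that it is spanned by the first $N-M$ columns of an $N\times r$ standard Gaussian matrix $\Gamma$. Then $\ker\Gamma^\top\subset\operatorname{ran}A^\top$.

Let $d$ be uniform on $\mathfrak A^N$ and independent of $(A,\Gamma)$. All estimates below hold with probability tending to one. Split the coordinates into fixed sets $\mathcal I$ and $\mathcal J$ whose sizes differ by at most one. Subscripts $\mathcal I$ and $\mathcal J$ select rows or entries.

**(Step 1: weights.)** We choose numbers $\alpha_n\in[\frac1{20},\frac1{10}]$, depending only on $\Gamma$, such that the vectors
$$b:=(-\alpha_{\mathcal I},\ \mathbf 1-3\alpha_{\mathcal J}),\qquad b':=(3\alpha_{\mathcal I}-\mathbf 1,\ \alpha_{\mathcal J})$$
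lie in $\ker\Gamma^\top$. With $X:=\Gamma_{\mathcal I}^\top\alpha_{\mathcal I}$ and $Y:=\Gamma_{\mathcal J}^\top\alpha_{\mathcal J}$, the requirement is
$$X+3Y=\Gamma_{\mathcal J}^\top\mathbf 1,\qquad 3X+Y=\Gamma_{\mathcal I}^\top\mathbf 1.$$
Write $\alpha=(3\cdot\mathbf 1+\xi)/40$. These equations prescribe $\Gamma_{\mathcal I}^\top\xi_{\mathcal I}$ and $\Gamma_{\mathcal J}^\top\xi_{\mathcal J}$ to be vectors of norm at most $C\sqrt{Nr}\le C\sqrt\rho\,N$, with $C$ absolute. For small absolute $\rho$, Fact 4 gives a solution $\xi\in[-1,1]^N$.

Put $\tau:=1/(20L)$, $m_k:=(a_k+a_{k+1})/2$ and $m:=m_{L-1}=-m_1\in[0,1)$. Define the weights by (4), with $K=L$ and thresholds
$$\theta^k_n:=\begin{cases}-1+2\alpha_n+\tau(m_k+m),&n\in\mathcal I,\\ \phantom{-}1-2\alpha_n+\tau(m_k-m),&n\in\mathcal J,\end{cases}\qquad 1\le k<L.\tag{G.1}$$
All weights are positive. We have $\omega^1_n=\alpha_n$ on $\mathcal I$, and $\omega^1_n\ge1-\alpha_n-\tau$ on $\mathcal J$.

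**(Step 2: GME matrices.)** Put
$$\gamma_n:=b_n-\tau(m+1)\ \ (n\in\mathcal J),\qquad s:=\frac{|\mathcal I|}{20L}-\sum_{n\in\mathcal I}\alpha_n,\qquad\nu:=\sum_{n\in\mathcal J}\gamma_n+2s.$$
Then $0.65\le\gamma_n\le1$ and $-|\mathcal I|/10\le s<0$, so $\nu\ge N/5$ for large $N$. Define a linear form $t$ and a matrix $R\succeq O$ by
$$t(g):=\frac1s\sum_{n\in\mathcal I}g_n,\qquad g^\top Rg:=\frac1\tau\sum_{n\in\mathcal J}\big(g_n-\gamma_nt(g)\big)^2+\nu\,t(g)^2.$$
Set $B^1:=(2\mu\,\mathrm{Id}+ARA^\top)^{-1/2}A$. Define $B^L$ in the same way, with $\mathcal I$ and $\mathcal J$ exchanged and $-b'$ in place of $b$. Set all other $B^l$ to zero.

Each of the two nonzero blocks satisfies $\mu(B^l)^\top B^l\preceq A^\top A/2$, so (3) holds. The terms $h_1$ and $h_L$ in (F.1) correspond to each other under $x\mapsto-x$ and $\mathcal I\leftrightarrow\mathcal J$. It therefore suffices to analyze $h_1$.

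**(Step 3: the dual objective.)** Put
$$u:=d+\mathbf 1,\qquad\mathcal T:=\{n\in\mathcal I:d_n=1\},\qquad t_d:=\frac1\nu\Big(\sum_{n\in\mathcal J}\gamma_nu_n+2s\Big).$$
Since $\mathbb Eu_n=1$, Chebyshev's inequality gives $t_d=1+o(1)$ and $|\mathcal T|=(1+o(1))N/(2L)$. Completing squares shows that $\langle g,u\rangle-\frac12g^\top Rg=\text{const}-D(g)$, where
$$D(g):=\frac1{2\tau}\sum_{n\in\mathcal J}\big(g_n-\gamma_nt(g)-\tau u_n\big)^2+\frac\nu2\big(t(g)-t_d\big)^2+\sum_{n\in\mathcal I}(1-d_n)(g_n+\alpha_n).$$
Every summand is nonnegative on the box $Q:=\{g:|g_n|\le\omega^1_n\text{ for all }n\}$.

**(Step 4: a zero of $D$ in $Q\cap\operatorname{ran}A^\top$.)** Define
$$g^0_n:=\begin{cases}\gamma_nt_d+\tau u_n,&n\in\mathcal J,\\-\alpha_n,&n\in\mathcal I\setminus\mathcal T,\\-\alpha_n+\zeta,&n\in\mathcal T,\end{cases}$$
where $\zeta$ is determined by $t(g^0)=t_d$. Then $D(g^0)=0$ and $\zeta=\frac1{20}+o(1)$.

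Let $f$ have entries $\tau(d_n-m)$ on $\mathcal J$, $\frac1{20}$ on $\mathcal T$, and $0$ elsewhere. Then $\|g^0-b-f\|_\infty=o(1)$ and $\|f\|^2\le N/L$, and $f$ is independent of $\Gamma$. Using $\Gamma^\top b=0$ and $\|\Gamma\|_{\rm op}=O(\sqrt N)$, we obtain
$$\|\Gamma^\top g^0\|\le2\sqrt{rN/L}+o(N)\le3\sqrt\rho\,N/L.$$

Form $k\ge N/(5L)$ disjoint pairs $(n_j,n_j')$ in $\mathcal T$, chosen from $d$ alone. Apply Fact 4 to the differences of the paired rows of $\Gamma$, divided by $\sqrt2$. It shows that the images under $\Gamma^\top$ of the vectors
$$\sum_jw_j(e_{n_j}-e_{n_j'}),\qquad|w_j|\le\tfrac1{40},$$
cover the ball of radius $k/80$. For small absolute $\rho$, we can add one of these vectors to $g^0$ and obtain $g^*\in\ker\Gamma^\top$. The addition does not change $D$.

It remains to check that $g^*\in Q$. On $\mathcal T$ we have $0\le g^*_n+\alpha_n\le\frac3{40}+o(1)\le2\alpha_n$. On $\mathcal J$ we have $0<g^*_n\le1-3\alpha_n+\tau+o(1)<\omega^1_n$. On $\mathcal I\setminus\mathcal T$ we have $g^*_n=-\omega^1_n$.

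**(Step 5: isolation.)** Write $g^*=A^\top p^*$. By Fact 2, $\nabla h_1(d)=A^\top p$, where $p$ minimizes $D(A^\top p)+\mu\|p\|^2$ subject to $A^\top p\in Q$. Hence $D(\nabla h_1(d))\le\mu\|p^*\|^2$. As $\mu\to0$ with $N$ fixed,
$$\partial_nh_1(d)\to g^0_n\quad(n\in\mathcal J),\qquad\partial_nh_1(d)\to-\alpha_n\quad(n\in\mathcal I,\ d_n\ne1).$$
The mirrored argument gives $\partial_nh_L(d)\to\alpha_n$ for $n\in\mathcal J$ with $d_n\ne-1$. For all $n\in\mathcal J$ we also have $|\partial_nh_L(d)|\le\omega^L_n=\alpha_n$.

Thus, for $n\in\mathcal J$ and sufficiently small $\mu$,
$$\partial_nh(d)=1-2\alpha_n+\tau(d_n-m)+o(1)\qquad\text{if }d_n\ne-1,$$
uniformly in $n$. If $d_n=-1$, then $\partial_nh(d)$ is positive and at most the right side. The right side is below $1$, and each symbol is a fixed positive distance from the midpoints $m_k$. Comparison with (G.1) therefore gives $\partial_nh(d)\in\Lambda_n(d_n)$. The same holds on $\mathcal I$ by symmetry, so $d$ is isolated by Lemma 1(a).

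The events used above have joint probability tending to one. By Markov's inequality, with probability tending to one over $(A,\Gamma)$ they hold for a fraction $1-o(1)$ of the vectors $d$. There are finitely many such vectors, so one upper bound on $\mu$ serves for all of them. ∎
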